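\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{The cost of exact homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Homogenization replaces each factor of a product of $n$ probability measures
by the average of the factors. Kontorovich observed that, for $n\ge2$, no Markov
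kernel performs this operation on all Bernoulli products. We show that it can be
performed exactly by a sequential procedure that does not know the parameters
and reads at most $16$ independent draws from the Bernoulli product in
expectation, for every $n$ and all parameters. If only the sum of each draw is
observed, the optimal worst-case expected number of draws is exactly $n$. For
products over an alphabet of $d$ letters, it is $(1+o(1))\log m/\log\log m$ as
$m=\min(n,d)\to\infty$. The constructions rest on the fixed points of random
permutations and on a coefficientwise domination argument that makes an
approximate sampler exact.
\end{abstract}

\maketitle

\section{Introduction}

For $\vec p\in[0,1]^n$, let
$\Ber(\vec p):=\Ber(p_1)\otimes\cdots\otimes\Ber(p_n)$ and
$\bar p:=\frac1n\sum_ip_i$. Kontorovich \cite{K1} compared two ways of
discarding information about $\Ber(\vec p)$: \emph{summation}, which produces
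the Poisson binomial $S_{\vec p}$, and \emph{homogenization}, which produces
$\Ber(\bar p)^{\otimes n}$. The first is a Markov kernel. The second, as he
noted, is not one when $n\ge2$: along $\vec p=(t,0,\dots,0)$, the output law of
a kernel is affine in $t$, whereas $\Ber(t/n)^{\otimes n}$ has degree $n$. His
proof of the homogenization inequality
\begin{equation}\label{eq:homog}
\TV(\Ber(\vec p),\Ber(\vec q))\ \ge\
c\,\TV(\Ber(\bar p)^{\otimes n},\Ber(\bar q)^{\otimes n})
\end{equation}
therefore goes through analytic estimates of the two sides.

The same degree count rules out a kernel acting on any fixed number $k<n$ of
independent draws. It says much less about a random number of draws, and this
suggests our question: \emph{if $\vec p$ is unknown, how many draws from
$\Ber(\vec p)$ does it take, on average, to make one exact draw from
$\Ber(\bar p)^{\otimes n}$?}

There is an obvious method, which we call the \emph{naive sampler}: choose $n$
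coordinates uniformly with replacement, and for each choice output a fresh
observation of that coordinate. The number of draws it needs is the maximum load
of $n$ balls in $n$ bins, about $\log n/\log\log n$. We show that a bounded
number suffices. Homogenization is thus a form of data processing after all,
once the data are read sequentially. We also determine what happens if summation
is applied first, and how the answer grows with the size of the alphabet.

\medskip\noindent\textbf{Notation.}
Let $[n]:=\{1,\dots,n\}$, and let $\vec P=(P_1,\dots,P_n)$ be a list of
distributions on an alphabet $[d]$, $d\ge2$. We put
\[
\bar P:=\frac1n\sum_{i=1}^nP_i,
\qquad
\lambda_a:=\sum_{i=1}^nP_i(a),\quad a\in[d].
\]
The data form an array whose \emph{rows} $X^1,X^2,\dots$ are independent draws
from $P_1\otimes\cdots\otimes P_n$; its $i$th \emph{column} is
$(X^1_i,X^2_i,\dots)$. A \emph{sampler} reads rows one at a time, stops after an
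almost surely finite number $N$ of them, and returns an output. It may use
auxiliary randomness, and it knows $n$ and $d$ but not $\vec P$. It is a
\emph{homogenizer} if its output has law exactly $\bar P^{\otimes n}$ for every
$\vec P$. The \emph{cost} of a sampler is $\sup_{\vec P}\E_{\vec P}N$, and
$\kappa(n,d)$ is the infimum of the costs of all homogenizers. Thus we charge
for whole rows, and not for computation. When $d=2$ we use the alphabet
$\{0,1\}$ and write $P_i=\Ber(p_i)$.

\medskip\noindent\textbf{Main results.}
Our first result answers the question above.

\begin{theorem}\label{thm:ber}
There is a universal constant $C$ such that, for every $n$, some homogenizer for
Bernoulli products satisfies
\[
\E_{\vec p}N\le16,
\qquad
\P_{\vec p}(N>k)\le\frac{C^k}{k!}
\qquad\text{for all }\vec p\in[0,1]^n,\ k\ge1.
\]
Conversely, at $\vec p=(1,0,\dots,0)$, every homogenizer satisfies
$\P_{\vec p}(N>k)\ge\P(\Bin(n,1/n)>k)$.
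\end{theorem}

As $n\to\infty$, the last probability tends to a limit exceeding $1/(e(k+1)!)$.
Among bounds uniform in $n$, the tail estimate is therefore optimal up to the
value of $C$.

One homogenizer serves all $\vec p$ at once. Hence any test, estimator or
confidence interval designed for $n$ i.i.d.\ bits can be run on heterogeneous
data, and has exactly the law it would have under $\Ber(\bar p)^{\otimes n}$.
Inequality \eqref{eq:homog} is another consequence, through the following
standard form of data processing.

\begin{lemma}\label{lem:dpi}
If a sampler has output laws $\nu$ and $\nu'$ when fed i.i.d.\ observations
with laws $\xi$ and $\xi'$ respectively, then
$\TV(\nu,\nu')\le\E_\xi N\cdot\TV(\xi,\xi')$.
\end{lemma}

\begin{proof}
Couple the observations maximally, independently at each time, and use the same
auxiliary randomness in both runs. The outputs agree unless the $j$th
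observations differ for some $j\le N$, where $N$ refers to the first run. The
event $\{N\ge j\}$ is independent of the $j$th pair, so this has probability at
most $\sum_{j\ge1}\P_\xi(N\ge j)\TV(\xi,\xi')$.
\end{proof}

This gives \eqref{eq:homog} with $c=1/16$. The constant is larger than the one
in \cite{K1} and smaller than the $0.1489$ of \cite{K2}; what is new here is the
sampler behind the inequality.

Since $\bar p$ is determined by the law of $S_{\vec p}$, one might expect the
row sums to be all that a homogenizer needs. In fact, after summation nothing
beats spending a whole row on each output bit.

\begin{theorem}\label{thm:sum}
For every $n$, the least cost of a homogenizer for Bernoulli products that
observes only the sum of each row is exactly $n$. Moreover, $n$ is the smallest
constant $C_n$ for which
\[
\TV(\Bin(n,\bar p),\Bin(n,\bar q))\le C_n\TV(S_{\vec p},S_{\vec q})
\qquad\text{for all }\vec p,\vec q\in[0,1]^n.
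\]
\end{theorem}

Inequality \eqref{eq:homog} holds with a universal constant on every alphabet
\cite{K2}. Our last result shows that Theorem~\ref{thm:ber} does not extend in
this way, and identifies the growth of the cost, including its leading constant.

\begin{theorem}\label{thm:alphabet}
As $m:=\min(n,d)\to\infty$, uniformly in $\max(n,d)$,
\[
\kappa(n,d)=(1+o(1))\,\frac{\log m}{\log\log m}.
\]
\end{theorem}

The naive sampler is thus asymptotically optimal when $d\ge n$. On the other
hand, since $\kappa(n,d)$ is nondecreasing in $d$, the cost is bounded in $n$
for each fixed alphabet. The hardest part of the paper is the upper bound for
$n\gg d$, where treating the letters one at a time by the method of
Theorem~\ref{thm:ber} gives only $O(d)$.

\medskip\noindent\textbf{Remark and open problems.}
A homogenizer must read at least one row, so Theorem~\ref{thm:ber} places
$\sup_n\kappa(n,2)$ between $1+1/e$ and $16$. We do not know its value. Nor do
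we know whether the cost in Theorem~\ref{thm:alphabet} can be attained in
expected time polynomial in $n$ and $d$.

\medskip\noindent\textbf{Related work.}
Inequality \eqref{eq:homog} was proved in \cite{K1} and extended to arbitrary
measurable spaces in \cite{K2}; the $f$-divergences obeying such an inequality
are characterized in \cite{K3}. See \cite{AKVZ,Smirnov} for constant-factor
formulas for the TV distance between products. All of these results concern two
measures at a time. So does the appendix of \cite{K1}, whose kernels for
complementary products depend on the pair. Roos \cite{Roos} bounds the distance
from a convolution to its homogenized version.

Garg, Pabbaraju, Shiragur and Valiant \cite{GPSV} test properties of $\bar P$
from a constant number of rows; see also \cite{DFMO}. They point out that a
Poisson number of observations from each source amounts to an i.i.d.\ sample,
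which is the Poissonized naive sampler. They also prove a lower bound for
testers that forget the sources, on large alphabets, in a spirit close to
Theorem~\ref{thm:sum}. We know of no earlier exact homogenizer that improves on
the order $\log n/\log\log n$, even for two letters.

A homogenizer is a many-coin Bernoulli factory. Factories were studied by Keane
and O'Brien \cite{KO} and Nacu and Peres \cite{NP}, and with several coins in
\cite{DHKN,PS}. The order used in Section~\ref{sec:heavy}, and
Lemma~\ref{lem:realize}, adapt \cite[Definition~2 and Proposition~3]{NP}.
Identity \eqref{eq:SL} goes back to Shepp and Lloyd \cite{SL}, and permutations
of geometric size are used in \cite{FPS} to generate Poisson variables from a
single coin. Sampling from lower envelopes, as in Section~\ref{sec:ber}, is in
the spirit of Kalikow's decomposition \cite{Kalikow}. Explicit couplings of
fixed-point counts, of the kind used in Lemma~\ref{lem:light}, are constructed
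in \cite{DD}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:ber}}\label{sec:ber}

We first generate a $\Poi(\sum_ip_i)$ variable. For
$r\in\{0,1,\dots,\infty\}$ and $k\ge1$, put
\[
e_r(z):=\sum_{j=0}^r\frac{z^j}{j!},
\qquad
t_k:=\sum_{j>k}\frac{2^j}{j!},
\qquad
\eps_k:=3kt_k\le\frac{3(k+2)2^{k+1}}{(k+1)!}.
\]
Let $\mu_r$ be the law of the number of fixed points of a uniform permutation of
$r$ objects, and let $\mu_\infty:=\Poi(1)$. Its probability generating function
(PGF) is $e_r(w-1)$, and $\mu_r(j)=e_{r-j}(-1)/j!$ for $0\le j\le r$. In
particular, $\mu_r$ has mean $1$ and variance at most $1$ for $r\ge1$, and
\begin{equation}\label{eq:third}
\mu_r(0)\ge\tfrac13,\qquad\mu_r(1)\ge\tfrac13\qquad(r\ge3).
\end{equation}

Let $R_i$ be the length of the initial run of ones in column $i$. Since
$\P(R_i\ge j)=p_i^j$,
\begin{equation}\label{eq:SL}
\E\,e_{R_i\wedge r}(z)=e_r(p_iz),\qquad0\le r\le\infty.
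\end{equation}
For an infinite binary array $x$, define the laws
\[
Q(x;\cdot):=\mu_{R_1}*\cdots*\mu_{R_n},
\qquad
Q_k(x;\cdot):=\mu_{R_1\wedge k}*\cdots*\mu_{R_n\wedge k}.
\]
By \eqref{eq:SL}, a draw from $Q(X;\cdot)$ has law $\Poi(\sum_ip_i)$. We cannot
afford to read all the runs to their ends. However, the laws $\mu_r$ with
$r\ge k$ share their first $k$ moments, so the unread rows have little influence
on $Q$. To make this precise, define the lower envelope
\[
\ell_k(x;u):=\inf\{Q(x';u):\ x'\text{ has the same first $k$ rows as }x\}.
\]
It depends only on the first $k$ rows, and $\ell_k\le\ell_{k+1}\le Q$. Taking
$x'$ to vanish after row $k$ shows that $\ell_k\le Q_k$.

\begin{lemma}\label{lem:envelope}
For all $n$, all arrays $x$ and all $k\ge3$, we have
$\sum_u\ell_k(x;u)\ge1-\eps_k$.
\end{lemma}

\begin{proof}
Let $s$ be the number of columns that begin with $k$ ones; we may assume
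$s\ge1$. The other columns contribute the same convolution factor to every
$Q(x';\cdot)$. It therefore suffices to find one measure of mass at least
$1-\eps_k$ lying below all the laws $\nu=\mu_{r_1}*\cdots*\mu_{r_s}$ with
$r_1,\dots,r_s\ge k$.

Let $z=e^{\mathrm{i}\theta}-1$ and $c=\cos(\theta/2)$, where $|\theta|\le\pi$.
Then $|z|=2\sqrt{1-c^2}$, and for $r\ge k$, using \eqref{eq:third} for the first
bound,
\[
|e_r(z)|\le\frac{|1+e^{\mathrm{i}\theta}|+1}{3}=\frac{1+2c}{3},
\qquad
|e_r(z)-e_k(z)|\le t_k(1-c^2)^{(k+1)/2}.
\]
Replace the factors one at a time and apply Fourier inversion. Since
$(1-c^2)^{k/2}\le2(1-c)$, we obtain, for every $u$,
\begin{align*}
|\nu(u)-\mu_k^{*s}(u)|
&\le\frac{2st_k}{\pi}\int_0^1(1-c^2)^{k/2}\Bigl(\frac{1+2c}3\Bigr)^{s-1}\dd c\\
&\le\frac{4st_k}{\pi}\int_0^{3/2}y\Bigl(1-\frac{2y}3\Bigr)^{s-1}\dd y
=\frac{9t_k}{\pi(s+1)}\le\frac{3t_k}{s+1}.
\end{align*}
Hence $\nu\ge\bigl(\mu_k^{*s}-3t_k/(s+1)\bigr)_+$ pointwise. As $\mu_k^{*s}$ has
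at most $ks+1$ atoms, this measure has mass at least $1-3kt_k$.
\end{proof}

The \emph{Poisson sampler} works as follows, with $\ell_0:=0$. After reading row
$k$, it stops and outputs $u$ with probability
\[
\frac{\ell_k(X;u)-\ell_{k-1}(X;u)}{1-\sum_{u'}\ell_{k-1}(X;u')},
\]
and otherwise continues. Given the array, it has output $u$ by time $k$ with
probability $\ell_k(X;u)$. By Lemma~\ref{lem:envelope}, $\ell_k\uparrow Q$, so
the output has law $\Poi(\sum_ip_i)$. Moreover,
\begin{equation}\label{eq:poi-cost}
\P(N>k)\le\eps_k\quad(k\ge3),
\qquad
\E N\le6+\sum_{k\ge6}\eps_k\le7.
\end{equation}
For the last step, note that our upper bound on $\eps_k$ is below $0.61$ at
$k=6$, and that its successive ratios from there on are below $0.29$.

The next lemma passes from Poisson counts to a sample of size exactly $n$. We
state it for any alphabet.

\begin{lemma}\label{lem:depoisson}
Suppose that independent $Y_a\sim\Poi(\lambda_a)$, $a\in[d]$, have been
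generated, and put $D:=(n-\sum_aY_a)_+$. Then a draw from $\bar P^{\otimes n}$
can be produced using $N'$ further rows, where $\E N'\le2$ and, conditionally on
the past, $N'\ge j$ has probability at most $D^2/(n\,j!)$ for each $j\ge2$.
\end{lemma}

\begin{proof}
List $Y_a$ copies of each letter $a$ in uniformly random order. The length of
the list is $\Poi(n)$, and given the length, its terms are i.i.d.\ with law
$\bar P$. Keep at most $n$ terms. Supply the $D$ missing ones by choosing $D$
columns uniformly with replacement and taking a fresh entry for each choice.
Since $D\le n$, the probability that some column is chosen at least $j\ge2$
times is at most $n\binom Djn^{-j}\le D^2/(n\,j!)$. Finally, $\E D^2\le n$ gives
$\E N'\le\sum_{j\ge1}1/j!<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ber}]
Run the Poisson sampler for the ones, then on fresh rows for the zeros, and
apply Lemma~\ref{lem:depoisson}. This is a homogenizer reading $N=N_1+N_0+N'$
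rows, and $\E N\le7+7+2$.

For the tail, fix $k\ge1$. By \eqref{eq:poi-cost}, the independent variables
$k^{N_1}$ and $k^{N_0}$ have means at most $e^{C_1k}$, with $C_1$ universal. On
$\{D\le k\sqrt n\}$, the conditional mean of $k^{N'}$ given the past is at most
$k+k^2\sum_{j\ge2}k^j/j!\le k^2e^k$. The Poisson lower tail bound gives
$\P(D>k\sqrt n)\le e^{-k^2/2}\le k^{-k}$. By Markov's inequality,
\[
\P(N>k)\le k^{-k}\bigl(1+k^2e^{(2C_1+1)k}\bigr)\le C^k/k!.
\]

For the converse, take any homogenizer. Let $c_{r,j}$ be the probability that,
when every row equals $(1,0,\dots,0)$, it stops at time $r$ with $j$ ones in its
output. Exactness at $\vec p=(t,0,\dots,0)$ gives
\[
c_{r,j}\,t^r\le\P(\Bin(n,t/n)=j)\le t^j.
\]
Letting $t\to0$ shows that $c_{r,j}=0$ for $j>r$. Hence at $t=1$, almost surely,
$N$ is at least the number of ones in the output, whose law is $\Bin(n,1/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sum}}

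From an observed sum $s$, draw a bit with law $\Ber(s/n)$; its unconditional law
is $\Ber(\bar p)$. Doing this $n$ times gives a homogenizer of cost $n$. By
Lemma~\ref{lem:dpi}, the cost of any homogenizer that observes only sums is an
admissible value of $C_n$. Both claims will follow once we show that $C_n\ge n$
is necessary.

Take distinct $p_1,\dots,p_n\in(0,1)$. The PGF $f(w)=\prod_i(1-p_i+p_iw)$ has
$n$ simple negative roots. For small $\eps>0$, the polynomial
$f(w)+\eps(w^n-1)$ also has $n$ simple negative roots, say $-x_1,\dots,-x_n$,
and it equals $1$ at $w=1$. It is therefore the PGF of $S_{\vec q}$, where
$q_i=1/(1+x_i)$. By construction, $\TV(S_{\vec p},S_{\vec q})=\eps$ and
$\bar q=\bar p+\eps$. Comparing the two binomials at $0$ yields
\[
C_n\ \ge\ \frac{(1-\bar p)^n-(1-\bar p-\eps)^n}{\eps}.
\]
Let $\eps\to0$ and then $\bar p\to0$. \qed

\subsection{Proof of Theorem \ref{thm:alphabet}}

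For the upper bound we treat rare and frequent letters by different samplers.
Both are exact for every $\vec P$; only their speed depends on whether the
letters have been classified correctly.

\begin{lemma}[Rare letters]\label{lem:light}
For every $W\subseteq[d]$, there is a sampler that outputs independent
$\Poi(\lambda_a)$ variables, $a\in W$, and satisfies
$\P(N>r)\le t_r\sum_{a\in W}\lambda_a$ for all $r\ge1$.
\end{lemma}

\begin{proof}
The PGFs of $\mu_r$ and $\mu_{r+1}$ differ by $(w-1)^{r+1}/(r+1)!$, so
$\TV(\mu_r,\mu_{r+1})=2^r/(r+1)!$. Chaining maximal couplings gives a process
$J(r)\sim\mu_r$, $0\le r\le\infty$, that is constant from a random time
$\tau\ge1$ onward, with $\P(\tau>r)\le t_r$. Draw independent copies
$(J_i,\tau_i)$, $i\in[n]$, in advance.

Let $R_i$ be the length of the initial run of letters from $W$ in column $i$.
Let this column contribute its first $J_i(R_i)\le R_i$ entries. By
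\eqref{eq:SL}, their number is $\Poi(P_i(W))$, and given $R_i$ and $J_i$ they
are i.i.d.\ with law $P_i(\cdot\mid W)$. The total letter counts thus have the
required law. Since $J_i(R_i)=J_i(R_i\wedge\tau_i)\le\tau_i$, column $i$
requires at most $\tau_i$ rows, and only one row if $X_i^1\notin W$. A union
bound gives $\P(N>r)\le\sum_iP_i(W)\,t_r$.
\end{proof}

\begin{proposition}[Frequent letters]\label{prop:heavy}
For each $\eta\in(0,1)$ there are positive integers $M,C_\eta,d_0$ with the
following property. For all $d\ge d_0$, all $n$ and all $A\subseteq[d]$, some
sampler outputs independent $\Poi(\lambda_a/(2M))$ variables, $a\in A$, and
satisfies
\[
\E N\le C_\eta\,d\log d\quad\text{for every }\vec P,
\qquad
\E N\le C_\eta\quad\text{if }\lambda_a\ge4d^\eta\text{ for all }a\in A.
\]
\end{proposition}

The proposition is proved in Section~\ref{sec:heavy}. We will also use an
elementary consequence of Stirling's formula: for fixed $C$ and $x\to\infty$,
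\begin{equation}\label{eq:stirling}
\sum_{r\ge0}\min\Bigl(1,\frac{xC^r}{r!}\Bigr)
\le(1+o(1))\frac{\log x}{\log\log x}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:alphabet}]
\emph{Lower bound.}
Almost surely, a homogenizer outputs only letters that it has seen. Otherwise,
on some finite array avoiding a letter $a$, it would stop with positive
probability with $a$ in its output. This contradicts exactness when every $P_i$
is uniform on $[d]\setminus\{a\}$.

Fix $\eta\in(0,1)$, and put $j=\lfloor(1-\eta)\log m/\log\log m\rfloor$ and
$s=\lfloor(m-1)/j\rfloor$. Let $P_1,\dots,P_s$ be uniform on disjoint blocks of
$j$ letters. Let the other $P_i$ be the point mass at a letter outside these
blocks. If the output contains every letter of some block, then $N\ge j$. In an
i.i.d.\ sample from $\bar P$ of size $\Poi(n/2)$, the letters of the blocks
appear independently, each with probability $1-e^{-1/(2j)}\ge1/(4j)$. Therefore
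\[
\P(N<j)\le\exp\bigl(-s(4j)^{-j}\bigr)+\P(\Poi(n/2)>n).
\]
This tends to $0$ as $m\to\infty$, because $(4j)^j=m^{1-\eta+o(1)}$. Since
$\eta$ is arbitrary, the lower bound follows.

\emph{Upper bound.}
The naive sampler has $\P(N\ge r)\le n/r!$, so \eqref{eq:stirling} settles the
case $n\le d$. It remains to prove
$\sup_n\kappa(n,d)\le(1+o(1))\log d/\log\log d$.

Fix $\eta\in(0,1)$ and put $\Lambda=d^\eta$. Read one row, let $T_a$ be the
number of occurrences of $a$ in it, and set $A=\{a:T_a\ge8\Lambda\}$ and
$W=[d]\setminus A$. If $\lambda_a<4\Lambda$, then
$\P(a\in A)\le e^{\lambda_a}2^{-8\Lambda}\le e^{-\Lambda}$. If
$\lambda_a>16\Lambda$, then $\P(a\in W)\le4/\lambda_a$ by Chebyshev's
inequality. Hence
\[
\P(\lambda_a<4\Lambda\text{ for some }a\in A)\le de^{-\Lambda},
\qquad
\E\sum_{a\in W}\lambda_a\le16\,d^{1+\eta}.
\]

Placing $2M$ fresh rows side by side gives one row of an array with $2Mn$
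columns, in which $\lambda_a$ is replaced by $2M\lambda_a$. Applied to this
array, Proposition~\ref{prop:heavy} produces independent $\Poi(\lambda_a)$
variables for $a\in A$. The expected number of original rows it uses is at most
$2MC_\eta(1+d^2e^{-\Lambda}\log d)=O_\eta(1)$.

Next apply Lemma~\ref{lem:light} to $W$, on fresh rows. This step reads more
than $r$ rows with probability at most $16d^{1+\eta}t_r$. By
\eqref{eq:stirling}, it reads at most $(1+\eta+o(1))\log d/\log\log d$ rows in
expectation. Whatever the first row was, we now hold independent
$\Poi(\lambda_a)$ variables for all $a\in[d]$, and Lemma~\ref{lem:depoisson}
completes the homogenizer. All the bounds are uniform in $n$ and $\vec P$, and
$\eta$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop:heavy}}\label{sec:heavy}

Running the Poisson sampler on separate rows for each letter is exact but slow.
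Letting all the letters share a bounded number of rows is fast but only
approximately correct. We will add checks to the fast method so that it rarely
fails on frequent letters, and so that the law of its successful outputs lies
below that of the slow method in a strong sense. Its successes can then be kept,
and further rows are needed only to supply the small remainder.

\medskip\noindent\emph{An order on polynomials.}
For functions $f,g$ of $\vec P$, write $f\preceq_rg$ if
\[
g(\vec P)-f(\vec P)=\E_{\vec P}\,\varphi(X^1,\dots,X^r)
\qquad\text{for all }\vec P,
\]
for some function $\varphi\ge0$ not depending on $\vec P$. This relation is
transitive, implies $f\preceq_{r+1}g$, and is preserved by nonnegative linear
combinations. Using disjoint sets of rows, we also see that
\begin{equation}\label{eq:product}
f\preceq_rg\quad\text{and}\quad0\preceq_sf'
\qquad\Longrightarrow\qquad ff'\preceq_{r+s}gf'.
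\end{equation}
A statistic of $r$ rows is \emph{symmetric} if it is invariant under
permutations of the entries within each column. Averaging a statistic over these
permutations preserves its expectation. Thus, to prove $f\preceq_rg$, it
suffices to find a statistic with expectation $g-f$ whose average is
nonnegative.

\begin{lemma}\label{lem:realize}
Let $1\le r_1<r_2<\cdots$ be integers. Let $f_j(y)$, $j\ge0$, be functions of
$\vec P$, with $f_0=0$ and with each $f_j$ vanishing outside a finite set of
$y$. Suppose that
\[
f_{j-1}(y)\preceq_{r_j}f_j(y),
\qquad
\sum_yf_j(y)\preceq_{r_j}1
\qquad(j\ge1),
\]
and that $\sum_yf_j(y)\to1$ for each $\vec P$. Then there is a sampler with
$N\in\{r_1,r_2,\dots\}$ and $\P(N\le r_j,\text{ output }y)=f_j(y)$ for all $j$
and $y$.
\end{lemma}

\begin{proof}
A symmetric statistic of $r$ rows is determined by its expectation as a function
of $\vec P$, because the monomials that are homogeneous of degree $r$ in each
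$P_i$ are linearly independent on the product of simplices.

Suppose that stages $1,\dots,j-1$ have been constructed, and let $\sigma$ be the
conditional probability, given the array, that the sampler has not yet stopped.
Let $\bar\sigma$, $\varphi_y$ and $\varphi$ be the symmetric statistics of $r_j$
rows with expectations $1-\sum_yf_{j-1}(y)$, $f_j(y)-f_{j-1}(y)$ and
$1-\sum_yf_j(y)$, respectively. By uniqueness, they are nonnegative,
$\bar\sigma$ is the average of $\sigma$ over the permutations, and
$\bar\sigma=\varphi+\sum_y\varphi_y$.

If the sampler is still running, let it read up to row $r_j$ and output $y$ with
probability $\varphi_y/\bar\sigma$, where $0/0:=0$. This ratio is symmetric, so
the probability of outputting $y$ at stage $j$ is
$\E[\sigma\varphi_y/\bar\sigma]=\E\varphi_y=f_j(y)-f_{j-1}(y)$.
\end{proof}

\noindent\emph{Parameters and ingredients.}
Given $\eta$, put $k:=\lceil20/\eta\rceil$ and fix an integer $M$ with
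$48000/\sqrt M\le\eta/5$. Set
\[
\Lambda:=d^\eta,\quad B:=d^{\eta/4},\quad K:=\lceil\log d\rceil,\quad
L:=\sqrt{1000\log d},\quad h(v):=\lceil L\sqrt v\,\rceil.
\]
From now on, $d$ is large in terms of $\eta$ alone. In particular,
$k\le K\le\Lambda/2$, and for all $v\ge\Lambda$ we have
$h(v)\le2L\sqrt v\le v/2$ and $h(v)(h(v)-1)\ge4v$. We write
$\bb_q(u,v):=\P(\Bin(u,q)=v)$; to \emph{thin} a count $u$ by $q$ is to replace
it by a $\Bin(u,q)$ variable.

For a letter $a$, let $\ell^a_r(u)$ and $Q^a_r(u)$ be the quantities of
Section~\ref{sec:ber} for the binary array $(\one\{X_i^j=a\})_{i,j}$. The slow
method is described by
\[
G_{a,r}(y):=\E\sum_u\ell^a_r(u)\,\bb_{1/(2M)}(u,y),
\qquad
G_a:=G_{a,K},
\qquad
G_A(y):=\prod_{a\in A}G_a(y_a).
\]
For $r\ge3$, Section~\ref{sec:ber} gives
\begin{equation}\label{eq:G}
0\preceq_rG_{a,r}(y)\preceq_{r+1}G_{a,r+1}(y),
\qquad
1-\eps_r\le\sum_yG_{a,r}(y)\preceq_r1,
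\end{equation}
and $G_{a,r}$ increases to the law $\Poi(\lambda_a/(2M))$ as $r\to\infty$.

To interpolate between the two methods, let $A\subseteq[d]$ and $I\subseteq[n]$,
and form a vector of counts indexed by $A$ as follows. A column $i\in I$ draws
$J_i\sim\mu_k$ and contributes the letters of $A$ among its first $J_i$ entries.
A column $i\notin I$ uses a separate block of $K$ rows for each $a\in A$, and
contributes a $\mu_R$-distributed number of copies of $a$, where $R\le K$ is the
length of the initial run of $a$'s in that block. Add up the contributions and
thin each count by $1/2$. This takes at most $K|A|$ rows. Let $H_{A,I}$ be the
law of the result. With $z_a:=(w_a-1)/2$, identity \eqref{eq:SL} shows that its
PGF is
\begin{equation}\label{eq:H}
\prod_{i\in I}e_k\Bigl(\sum_{a\in A}P_i(a)z_a\Bigr)\
\prod_{i\notin I}\,\prod_{a\in A}e_K\bigl(P_i(a)z_a\bigr).
\end{equation}

Let $T_a$ be the number of occurrences of $a$ in one row. For a vector $v$ of
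counts, define
\begin{align*}
\chi^+_A(v)&:=\P\bigl(T_a\ge2v_a-h(v_a)\text{ for all }a\in A\bigr),\\
\chi^-_A(v)&:=\P\bigl(T_a\le2v_a+h(v_a)\text{ for all }a\in A\bigr),
\end{align*}
and $\chi_A:=\chi_A^+(\chi_A^-)^2$. This is the probability that $v$ passes
three one-sided checks on three independent rows. Finally, define a truncated
thinning by
\[
\Theta(v,y):=\bb_{1/M}(v,y)\,
\one\bigl\{v\ge\Lambda,\ |y-v/M|\le L\sqrt{v/M}\bigr\},
\]
and put
\[
\Phi_{A,I}(y):=\sum_vH_{A,I}(v)\,\chi_A(v)\prod_{a\in A}\Theta(v_a,y_a).
\]
We write $a$ for $\{a\}$ in subscripts, and vector arguments are restricted to
the relevant letters. The fast method is described by $\Phi_{A,[n]}$, and our
aim is to dominate it by $(1+d^{-2})G_A$.

\begin{lemma}\label{lem:checks}
For $S\subseteq A$ and every vector of counts $v$,
\begin{equation}\label{eq:split}
\chi_A(v)\ \preceq_{3|A|}\ \chi_{A\setminus S}(v)\prod_{a\in S}\chi_a(v_a).
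\end{equation}
For every letter $a$ and every integer $v\ge\Lambda$,
\begin{equation}\label{eq:window}
\lambda_a\chi^-_a(v)\preceq_212v,
\qquad
\chi_a^+(v)\chi_a^-(v)\preceq_22\,\P\bigl(|T_a-2v|\le h(v)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix two rows, and swap the two entries of each column independently with
probability $1/2$. In this proof, probabilities and expectations refer to the
swaps.

By \eqref{eq:product}, for \eqref{eq:split} it suffices to show
$\chi^\pm_{A_1\cup A_2}\preceq_2\chi^\pm_{A_1}\chi^\pm_{A_2}$ for disjoint
$A_1,A_2$. Consider the sign $+$. For each column having one entry in $A_1$ and
the other in $A_2$, record whether the $A_1$-entry lands in the first row. Call
the resulting uniform bit vector $\omega$. Given $\omega$, the positions of the
$A_1$-entries are independent of those of the $A_2$-entries. Let
$\psi_1(\omega)$ and $\psi_2(\omega)$ be the conditional probabilities that the
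first row passes the check for $A_1$ and for $A_2$, respectively. Then $\psi_1$
is nondecreasing and $\psi_2$ is nonincreasing. The second row passes the check
for $A_2$ with conditional probability $\psi_2(\one-\omega)$. By Harris's
inequality \cite{Harris}, nondecreasing functions of independent bits are
nonnegatively correlated, so
\[
\E[\psi_1(\omega)\psi_2(\omega)]\le\E\psi_1\,\E\psi_2
\le\E[\psi_1(\omega)\psi_2(\one-\omega)].
\]
The outer terms are the symmetric statistics for $\chi^+_{A_1\cup A_2}$ and
$\chi^+_{A_1}\chi^+_{A_2}$, as required. For the sign $-$, both monotonicities
are reversed and the same inequalities hold.

For \eqref{eq:window}, let $s$ be the number of $a$'s in the two rows. After the
swaps, the rows contain $T=s/2+Z$ and $T'=s/2-Z$ of them, where $Z$ is a
centered $\Bin(s',1/2)$ variable for some $s'\le s$. The first claim follows
from $\E[T'\one\{T\le3v\}]\le s\,\P(T\le3v)\le12v$. Here the last inequality is
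trivial for $s\le12v$, while for $s>12v$ Chebyshev's inequality gives
$\P(T\le3v)\le\P(Z\le-s/4)\le4/s$.

For the second claim, put $h=h(v)$ and $t=|2v-s/2|$. Then
\[
\P(T\ge2v-h,\ T'\le2v+h)=\P(Z\ge t-h),
\qquad
\P(|T-2v|\le h)=\P(|Z-t|\le h).
\]
If $x\ge0$ and $x+1$ are both in the support of $Z$, then
\[
\frac{\P(Z=x+1)}{\P(Z=x)}=\frac{s'/2-x}{s'/2+x+1}\le e^{-2x/s}.
\]
Since $2ht+h(h-1)\ge2t+4v\ge s$, it follows that $\P(Z=x+h)\le e^{-1}\P(Z=x)$
for all $x\ge t$. Hence $\P(Z\ge t+h)\le\frac12\P(Z\ge t-h)$, which gives
$\P(Z\ge t-h)\le2\,\P(|Z-t|\le h)$.
\end{proof}

The checks allow a crude bound of size $v^{-1/2}$ in one coordinate to be
absorbed by the slow method. Define
\[
\Psi_a(y):=\sum_{v\ge\Lambda}v^{-1/2}\chi_a(v)\Theta(v,y),
\qquad
\Psi'_a(y):=\sum_{v\ge\Lambda}v^{-3/2}\chi_a(v)\Theta(v,y).
\]
These sums are finite, since $\chi_a^+(v)=0$ for $v\ge\Lambda$ with $v>n$.

\begin{lemma}\label{lem:absorb}
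For all $a$ and $y$, we have $\Psi_a(y)\preceq_KB\,G_a(y)$ and
$\lambda_a\Psi'_a(y)\preceq_K12B\,G_a(y)$.
\end{lemma}

\begin{proof}
By \eqref{eq:window} and $\chi_a^-\preceq_11$, each of $\Psi_a(y)$ and
$\lambda_a\Psi'_a(y)/12$ is
\[
\preceq_4\quad
2\sum_{v\ge\Lambda}v^{-1/2}\,\P\bigl(|T_a-2v|\le h(v)\bigr)\,\Theta(v,y).
\]
It therefore suffices to prove that for every array, with $T$ the number of
$a$'s in its first row,
\begin{equation}\label{eq:pointwise}
2\sum_{v\in\mathcal V}v^{-1/2}\,\bb_{1/M}(v,y)
\le B\sum_u\ell^a_K(u)\,\bb_{1/(2M)}(u,y),
\end{equation}
where $\mathcal V:=\{v:|T-2v|\le h(v),\ \Theta(v,y)>0\}$. We may assume that
$\mathcal V\ne\emptyset$. Each $v\in\mathcal V$ has $\Lambda\le v\le T\le3v$, so
$|\mathcal V|\le3L\sqrt T$ and $\sum_{v\in\mathcal V}v^{-1/2}\le6L$.

The law $Q^a_K$ has mean $T$ and variance at most $T$. If $V'$ is a draw from it
thinned by $1/2$, then $2V'$ has mean $T$ and variance at most $2T$. By
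Chebyshev's inequality and Lemma~\ref{lem:envelope}, the measure
\[
g_a(v'):=\sum_u\ell^a_K(u)\,\bb_{1/2}(u,v')
\]
gives mass at least $7/9-\eps_K\ge1/2$ to
$\mathcal V':=\{v':|2v'-T|\le3\sqrt T\}$.

Let $v\in\mathcal V$ and $v'\in\mathcal V'$, so that $|v-v'|\le2L\sqrt v$. Every
integer $x$ between $v$ and $v'$ satisfies $x\ge v/2$ and
$|y-x/M|\le3L\sqrt{v/M}$. In particular $y<x$, and
\[
\left|\frac{\bb_{1/M}(x-1,y)}{\bb_{1/M}(x,y)}-1\right|
=\frac{|y-x/M|}{x(1-1/M)}\le\frac{12L}{\sqrt{Mv}}\le\frac12.
\]
The logarithm of this ratio is at most $24L/\sqrt{Mv}$ in absolute value.
Multiplying at most $2L\sqrt v$ such ratios gives
\[
\bb_{1/M}(v,y)\le e^{48L^2/\sqrt M}\,\bb_{1/M}(v',y)
\le d^{\eta/5}\,\bb_{1/M}(v',y).
\]
The left side of \eqref{eq:pointwise} is thus at most
$24Ld^{\eta/5}\sum_{v'}g_a(v')\bb_{1/M}(v',y)$. This last sum equals the sum on
the right of \eqref{eq:pointwise}, and $24Ld^{\eta/5}\le B$.
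\end{proof}

\begin{lemma}[Domination]\label{lem:dom}
For all $A\subseteq[d]$, $I\subseteq[n]$ and $y$,
\[
\Phi_{A,I}(y)\ \preceq_{3K|A|}\ (1+d^{-2})\,G_A(y).
\]
\end{lemma}

\begin{proof}
We use induction on $|A|$, for all $I$ simultaneously. For $A=\emptyset$ we have
$\Phi_{A,I}=G_A=1$. Let $A\ne\emptyset$. We write $\preceq$ for
$\preceq_{3K|A|}$, and count the rows at the end.

\emph{Step 1: $I=\emptyset$.}
By \eqref{eq:SL} and \eqref{eq:H}, $H_{A,\emptyset}(v)=\prod_{a\in A}F_a(v_a)$,
where $F_a(v):=\E\sum_uQ^a_K(u)\bb_{1/2}(u,v)$. The measure $Q^a_K-\ell^a_K$ is
nonnegative with mass at most $\eps_K$, and $\bb_{1/2}(u,v)\le v^{-1/2}$ for all
$u$ and all $v\ge1$. Hence $F_a(v)\preceq_K\E g_a(v)+\eps_Kv^{-1/2}$, with $g_a$
as in the previous proof. Use $\chi_a\preceq_31$ and $\Theta\le\bb_{1/M}$ for
the first term, and Lemma~\ref{lem:absorb} for the second, to get
\[
\sum_vF_a(v)\chi_a(v)\Theta(v,y_a)\ \preceq_{K+3}\ (1+\eps_KB)\,G_a(y_a).
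\]
Together with \eqref{eq:split} for $S=A$, this gives
\begin{equation}\label{eq:step1}
\Phi_{A,\emptyset}(y)\preceq(1+\eps_KB)^d\,G_A(y).
\end{equation}

\emph{Step 2: switching the columns.}
Let $\mathcal A:=\{\alpha\in\{0,\dots,K\}^A:|\alpha|>k\}$. Since $k\le K$, we
have, in multi-index notation,
\[
\prod_{a\in A}e_K(x_a)-e_k\Bigl(\sum_{a\in A}x_a\Bigr)
=\sum_{\alpha\in\mathcal A}\frac{x^\alpha}{\alpha!}.
\]
For $i\in I$, put $I_i:=I\cap[i]$. Let $U^{(i)}$ be the total contribution,
before thinning, of the columns other than $i$ in the construction of
$H_{A,I_i}$. Switching the columns of $I$ one at a time in \eqref{eq:H} yields
\begin{equation}\label{eq:telescope}
H_{A,I}(v)-H_{A,\emptyset}(v)
=-\sum_{i\in I}\sum_{\alpha\in\mathcal A}P_i^\alpha\
\E\prod_{a\in A}\beta_{\alpha_a}(U^{(i)}_a,v_a).
\end{equation}
Here $P_i^\alpha:=\prod_aP_i(a)^{\alpha_a}$, and $\beta_j(u,v)$ is the
coefficient of $w^v$ in $\frac1{j!}(\frac{w-1}2)^j(\frac{w+1}2)^u$. In
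particular, $\beta_0=\bb_{1/2}$.

Let $1\le j\le K$ and $v\ge\Lambda$. Then $\beta_j(u,v)=0$ unless
$u\ge v-j\ge v/2$. Fourier inversion, with $|\sin x|\le|x|$ and
$\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, gives
\begin{equation}\label{eq:beta}
|\beta_j(u,v)|\le\frac1{\pi j!}\int_\R|x|^je^{-vx^2/4}\dd x
=\frac{\Gamma(\frac{j+1}2)}{\pi j!}\Bigl(\frac2{\sqrt v}\Bigr)^{j+1}
\le\Bigl(\frac2{\sqrt v}\Bigr)^jv^{-1/2}.
\end{equation}

Fix $i$ and $\alpha$, let $S\ne\emptyset$ be the support of $\alpha$, and put
$\rho:=2/\sqrt\Lambda$. Suppose that $v_a\ge\Lambda$ for all $a\in A$; no other
$v$ contributes to $\Phi_{A,I}$ or $\Phi_{A,\emptyset}$. Comparing with the
smallest $v_c$, $c\in S$, we have
\[
\prod_{a\in S}\Bigl(\frac2{\sqrt{v_a}}\Bigr)^{\alpha_a}
\le\rho^{|\alpha|-2}\sum_{c\in S}\frac4{v_c}.
\]
For the letters outside $S$,
\[
\E\prod_{a\in A\setminus S}\beta_0(U^{(i)}_a,v_a)
\ \preceq_{K|A\setminus S|}\ 3H_{A\setminus S,I_i}(v).
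\]
Indeed, the left side is the law obtained by omitting column $i$ from the
construction of $H_{A\setminus S,I_i}$, and in that construction $J_i=0$ with
probability at least $1/3$. Combining these bounds with \eqref{eq:beta}, the
$(i,\alpha)$ term of \eqref{eq:telescope}, including its sign, is
\begin{equation}\label{eq:term}
\preceq\quad12\rho^{|\alpha|-2}P_i^\alpha\,H_{A\setminus S,I_i}(v)
\Bigl(\prod_{a\in S}v_a^{-1/2}\Bigr)\sum_{c\in S}\frac1{v_c}.
\end{equation}

\emph{Step 3: absorbing the errors.}
Multiply \eqref{eq:term} by $\chi_A(v)\prod_a\Theta(v_a,y_a)$, apply
\eqref{eq:split}, and sum over $v$. The sum factors, and the contribution of
$(i,\alpha)$ to $\Phi_{A,I}(y)-\Phi_{A,\emptyset}(y)$ is
\begin{align*}
&\preceq\ 12\rho^{|\alpha|-2}P_i^\alpha\,\Phi_{A\setminus S,I_i}(y)
\sum_{c\in S}\Psi'_c(y_c)\prod_{a\in S\setminus\{c\}}\Psi_a(y_a)\\
&\preceq\ 24\rho^{|\alpha|-2}B^{|\alpha|-1}P_i^\alpha
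\sum_{c\in S}\Psi'_c(y_c)\,G_{A\setminus\{c\}}(y).
\end{align*}
The second line uses the induction hypothesis, Lemma~\ref{lem:absorb}, and
$|S|\le|\alpha|$. For fixed $c\in A$ and $k<j\le K|A|$,
\begin{equation}\label{eq:words}
\sum_{i\in I}\ \sum_{\alpha\in\mathcal A:\ |\alpha|=j,\ \alpha_c\ge1}P_i^\alpha
\ \preceq_j\ \lambda_c.
\end{equation}
To see this, choose for each such $\alpha$ a word that has letter counts
$\alpha$ and begins with $c$. The events that column $i$ begins with these words
are disjoint, have probabilities $P_i^\alpha$, and are contained in
$\{X_i^1=c\}$.

Summing over $i$ and $\alpha$, and then using \eqref{eq:words} and the second
part of Lemma~\ref{lem:absorb}, we obtain
\[
\Phi_{A,I}(y)-\Phi_{A,\emptyset}(y)
\ \preceq\ \Bigl(288\,d\,\rho^{-2}\sum_{j>k}(\rho B)^j\Bigr)G_A(y).
\]
Since $\rho^{-2}\le d$, $\rho B=2d^{-\eta/4}$ and $\eta k\ge20$, the factor in
parentheses is $O_\eta(d^{-3})$. Also, $\eps_K$ decays faster than any power of
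$d$, so $(1+\eps_KB)^d=1+O(d^{-3})$. Adding \eqref{eq:step1} proves the claimed
inequality for large $d$.

It remains to count the rows, using \eqref{eq:product}. Step~1 uses $(K+3)|A|$.
The monomial $P_i^\alpha$ needs at most $K|S|$, so \eqref{eq:term} multiplied by
$\chi_A$ needs at most $2K|A|+3$. The application of \eqref{eq:split} needs at
most $(K+3)|A|$. The induction hypothesis, multiplied by $P_i^\alpha$ and by the
$|S|$ factors $\Psi_a,\Psi'_c$, needs at most $3K|A\setminus S|+(K+3)|S|$. Each
later comparison needs at most $K$ rows per letter, and at most $K|A|$ more for
the monomials. All of these numbers are at most $3K|A|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:heavy}]
Define
\[
f_1(y):=\frac{\Phi_{A,[n]}(y)}{1+d^{-2}},\qquad r_1:=k+3,
\]
and, for $j\ge2$,
\[
f_j(y):=\prod_{a\in A}G_{a,K+j-2}(y_a),\qquad r_j:=3(K+j-2)d.
\]
The quantity $f_1(y)$ is the probability that the following attempt succeeds
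with output $y$. Generate $V\sim H_{A,[n]}$ from $k$ rows, and check it on three
further rows. Thin each $V_a$ by $1/M$ to obtain the output. Declare failure if
a check fails, if one of the conditions in $\Theta$ is violated, or if an
independent $\Ber(1/(1+d^{-2}))$ bit is zero. Hence $0\preceq_{r_1}f_1(y)$ and
$\sum_yf_1(y)\preceq_{r_1}1$.

Lemma~\ref{lem:dom} gives $f_1(y)\preceq_{r_2}f_2(y)$, and the remaining
hypotheses of Lemma~\ref{lem:realize} follow from \eqref{eq:G} and
\eqref{eq:product}. We obtain a sampler whose output law is
$\lim_jf_j=\bigotimes_{a\in A}\Poi(\lambda_a/(2M))$ for every $\vec P$. Writing
$\delta:=1-\sum_yf_1(y)$ for the probability that the attempt fails, we have
\begin{equation}\label{eq:cost}
\E N\le k+3+3Kd\,\delta+3d^2\sum_{r\ge K}\eps_r.
\end{equation}
The last term tends to $0$ as $d\to\infty$, so $\E N\le C_\eta d\log d$ for
every $\vec P$.

Now suppose that $\lambda_a\ge4\Lambda$ for all $a\in A$. By Bernstein's
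inequality, a sum of independent $[0,k]$-valued variables with total variance at
most $\sigma^2$ deviates from its mean by more than $x\sigma$ with probability
at most $2e^{-x^2/3}$, provided $kx\le\sigma$. By \eqref{eq:H}, $V_a$ is such a
sum, with mean and variance $\lambda_a/2$. Each of the three counts $T_a$ used
in the checks has mean $\lambda_a$ and variance at most $\lambda_a$. Take
$\sigma^2=\lambda_a$ and $x=L/8$. Outside an event of probability at most
$8d^{-5}$, all four variables lie within $(L/8)\sqrt{\lambda_a}$ of their means.
In that case $V_a\ge\lambda_a/4\ge\Lambda$, and each of the three counts
satisfies
\[
|T_a-2V_a|\le\tfrac38L\sqrt{\lambda_a}\le h(V_a).
\]
Given $V_a\ge\Lambda$, the same inequality with $\sigma^2=V_a/M$ and $x=L$ shows
that the thinned count violates the condition in $\Theta$ with probability at
most $2d^{-5}$. A union bound over $a\in A$ gives $\delta\le d^{-2}+10d^{-4}$,
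and \eqref{eq:cost} yields $\E N\le k+4$ for large $d$.
\end{proof}

\end{document}
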